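# Infinite networks: Minimal cost flows from few and bounded prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a measurable network of finite total capacity, the minimal transportation cost is a supremum over local price systems. We determine the worst error made in this formula when prices may not exceed $K$. Suppose that the capacity is at most $\lambda\otimes\lambda$ for a probability measure $\lambda$, and that costs lie in $[0,1]$. Then for integer $K$ and every feasible demand the error is at most $1/(2K+2)$, which is best possible, and $N$ different prices reach the minimal cost up to $4/N$. Conversely, for connected networks on a standard Borel space with atomless neighbourhoods, the worst error is $O(1/K)$ only if the capacity is dominated by a product of finite measures. If such a network is undirected or a transport network, we find the exact asymptotic constant.

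**Keywords:** Minimal cost flow problem, infinite networks, approximate dual solutions, acyclic flows, graph limits.

## 1 The main result

In a finite network, prices certify that a flow has minimal cost. Attach a price to each node, and subtract from the value of the consumption the largest profit that carriers could make on the arcs. The result is a lower bound for the cost of every admissible flow, and the best such bound is exact [3]. The certificate may be large, however. A path with $n$ nodes and unit costs can require $n$ different prices, spread over a range $n-1$. In an infinite network the best bound need not be attained at all. We ask how close one comes with bounded prices, or with few price levels.

Let $(\Omega,\Sigma)$ be a measurable space. The *capacity* $\tau$ is a finite positive measure on $\Omega\times\Omega$, the *demand* $\mu$ is a finite signed measure on $\Omega$, and the *cost* $\gamma\ge0$ belongs to $L^1(\tau)$. All functions are measurable. The arc $(x,y)$ runs from $x$ to $y$, and $\nabla f(x,y)=f(y)-f(x)$. The *net inflow* of a bounded function $\sigma$ on the arcs is the signed measure $\partial\sigma$ given by
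$$\int f\,d(\partial\sigma)=\int\sigma\,\nabla f\,d\tau\qquad(f\text{ bounded}).$$
A *flow* is a function $0\le\nu\le1$ on the arcs, and its cost is $\Gamma(\nu)=\int\gamma\nu\,d\tau$. It is *admissible* if $\partial\nu\ge\mu$, and $\mu$ is *feasible* if such a flow exists. Let $V$ be the minimal cost of an admissible flow. For a bounded *price system* $f\ge0$ on $\Omega$ put
$$D(f)=\int f\,d\mu-\int(\nabla f-\gamma)^+d\tau .$$

With price differences taken in the direction of the arc, the theorem of Fuchssteiner and Morisse [5] says that $V=\sup_fD(f)$ for feasible $\mu$. They also allow $\sigma$-finite capacities, but the formula can then fail (Example 2). Lovász [10, Theorem 4.6] proved a duality theorem for measurable circulations, and Yu, Zhang and Zhou [14, Theorem 3.10] extended it to submodular flows. These theorems give no bound on the size or the number of the prices needed. For capacity constrained transport, Korman, McCann and Seis [9] obtained optimal integrable prices when the densities are continuous and positive on compact sets and the problem stays feasible with reduced capacities; see also [11]. We assume no regularity and no strict feasibility.

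Put $V_K=\max\{D(f)\mid 0\le f\le K\}$; the maximum exists by Lemma 1. The worst errors on a given network are
$$G_K(\tau)=\sup_{\mu,\gamma}\,(V-V_K),\qquad H_N(\tau)=\sup_{\mu,\gamma}\,\inf\{V-D(f)\mid f\text{ takes at most }N\text{ values}\},$$
where $\mu$ runs through all feasible demands and $\gamma$ through all costs with $0\le\gamma\le1$.

A *displacement* is a function $\sigma$ on the arcs with $|\sigma|\le1$. Its *value* is $v(\sigma)=(\partial\sigma)^+(\Omega)=\frac12\|\partial\sigma\|$. It is *ordered* if there is a bounded $r:\Omega\to\mathbb R$ with $\sigma\nabla r>0$ almost everywhere on $\{\sigma\ne0\}$.

Let $\bar\tau$ be the least symmetric measure above $\tau$, that is, the maximum of $\tau$ and its transpose. Define
$$q(\varphi)=\Big(\int\varphi(x)\varphi(y)\,d\bar\tau\Big)^{1/2},\qquad \kappa=\kappa(\tau)=\sup\sum_iq(\varphi_i).$$
The supremum is taken over finite families of simple functions $\varphi_i\ge0$ with sum $1$. We call $\tau$ *dense* if $\tau\le\lambda\otimes\lambda$ for a finite measure $\lambda$. In that case $\kappa\le\lambda(\Omega)$. Conversely, $\kappa<\infty$ implies that $\tau$ is dense (Lemma 3).

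If $\Omega$ is standard Borel, write $\bar\tau(dx,dy)=\pi(dx)P(x,dy)$ with a Markov kernel $P$. We call $\tau$ *diffuse* if $P(x,\cdot)$ is atomless for $\pi$-almost all $x$. We call it *connected* if $\bar\tau(A\times A^c)=0$ implies $\pi(A)\pi(A^c)=0$. It is a *transport network* if it is carried by $A\times A^c$ for some $A\in\Sigma$.

**Price approximation theorem:** *Let $\tau$ be a finite capacity, and let $K\ge0$ and $N\ge1$ be integers.*

*i) For every cost $\gamma$,*
$$\sup_{\mu\ \mathrm{feasible}}(V-V_K)=\sup_{\sigma\ \mathrm{ordered}}\Big\{\int\gamma\sigma\,d\tau-Kv(\sigma)\Big\}.\tag{1.1}$$

*ii) If $\tau$ is dense, then*
$$G_K(\tau)\le\frac{\kappa^2}{2(K+1)}.\tag{1.2}$$
*For Lebesgue measure on $[0,1]^2$, equality holds for every $K$.*

*iii) If $\tau$ is dense, then $H_N(\tau)\le4\kappa^2/N$. For every $\tau$ we have $H_N(\tau)\ge G_{N-1}(\tau)$.*

*iv) Let $\Omega$ be standard Borel and $\tau$ diffuse and connected, with $\kappa=\infty$ allowed. Then*
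$$\frac{\kappa^2}8\le\liminf_{K\to\infty}KG_K(\tau)\le\limsup_{K\to\infty}KG_K(\tau)\le\frac{\kappa^2}2.\tag{1.3}$$
*The limit exists and equals $\kappa^2/2$ if $\tau$ is symmetric, and $\kappa^2/8$ if $\tau$ is a transport network.*

Under the hypotheses of iv), each of the statements $G_K=O(1/K)$ and $H_N=O(1/N)$ is therefore equivalent to $\tau$ being dense. The best constant in iii) lies between $1/2$ and $4$; we do not determine it. Section 5 treats unbounded costs and disconnected networks, and shows that the minimal cost of dense networks is Hölder continuous in the cut norm.

The closest finite ancestor of ii) is the fact that an acyclic flow of value $v$ in a simple unit capacity graph on $n$ nodes uses $O(n\sqrt v)$ edges. This is due to Galil and Yu [6] and Karger and Levine [7], following the layer counting of Even and Tarjan [2]. The idea of cutting an ordering into short blocks comes from that line of work.

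## 2 Principal tools

We use two classical theorems.

**Minimax theorem** (Kneser; see [12]): *Let $X$ be a compact convex set and $Y$ a convex set, both nonempty. If $L:X\times Y\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_x\sup_yL=\sup_y\min_xL$ and $\max_x\inf_yL=\inf_y\max_xL$.*

Below, $X$ is always the set of $[0,1]$-valued elements of $L^\infty(\tau)$, with the weak\* topology.

**Sandwich theorem** (see [4]): *On a preordered convex cone, let $Q$ be superlinear and let $p\ge Q$ be monotone and sublinear. Then some monotone linear $\ell$ satisfies $Q\le\ell\le p$.*

The *shortage* of a flow is $\operatorname{sh}(\nu)=(\mu-\partial\nu)^+(\Omega)$. The first lemma is the usual penalty form of duality.

**Lemma 1** *The maximum $V_K$ is attained, and*
$$V_K=\min\{\Gamma(\nu)+K\operatorname{sh}(\nu)\mid\nu\text{ a flow}\}.$$
*If $\mu$ is feasible, then a minimal cost flow exists and $V_K\uparrow V$.*

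**Proof:** Put $L(\nu,f)=\Gamma(\nu)+\int f\,d(\mu-\partial\nu)$. Its minimum over $\nu$ is $D(f)$, and its maximum over $0\le f\le K$ is $\Gamma(\nu)+K\operatorname{sh}(\nu)$. The minimax theorem gives the formula. If $f$ runs instead through all bounded price systems, it gives the last assertion.

Let $m$ be the sum of $|\mu|$ and the two marginals of $\tau$. Then $D$ is an infimum of weak\* continuous functions on $L^\infty(m)$, so it attains its maximum on $\{0\le f\le K\}$. ■

A shortage can be repaired by a displacement which moves only the missing amount and contains no circulation. Measures containing no circulation are called acyclic in [10].

**Lemma 2** *Let $\mu$ be feasible and let $\nu'$ be a flow. There is an admissible flow $\nu$ such that $\nu-\nu'$ has value at most $\operatorname{sh}(\nu')$ and is an $L^1(\tau)$-limit of ordered displacements.*

**Proof:** Take an admissible $\nu_0$ and put $\sigma_0=\nu_0-\nu'$ and $\alpha=\mu-\partial\nu'$. Then $\partial\sigma_0\ge\alpha$. We claim that the weak\* compact set
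$$\Theta=\{\theta\mid0\le\theta\le1,\ \alpha\le\partial(\theta\sigma_0)\le\alpha^+\}$$
is nonempty. For bounded $f,g\ge0$ put $h=(f-g)^+$. On each arc, $\nabla h$ lies between $0$ and $\nabla(f-g)$. Also $f-g\le h\le f$. Hence
$$\max_{0\le\theta\le1}\int\theta\sigma_0\nabla(f-g)\,d\tau\ge\int\sigma_0\nabla h\,d\tau\ge\int h\,d\alpha\ge\int f\,d\alpha-\int g\,d\alpha^+ .$$
By the minimax theorem, a single $\theta$ satisfies
$$\int(f-g)\,d(\partial(\theta\sigma_0))\ge\int f\,d\alpha-\int g\,d\alpha^+$$
for all such $f,g$. This says that $\theta\in\Theta$.

Choose $\theta\in\Theta$ minimizing $\int\theta|\sigma_0|\,d\tau$, and put $\sigma=\theta\sigma_0$. Then $\nu=\nu'+\sigma$ is an admissible flow, and $v(\sigma)\le\alpha^+(\Omega)=\operatorname{sh}(\nu')$.

If $0\le\vartheta\le1$ and $\partial(\vartheta\sigma)=0$, then $(1-\vartheta)\theta\in\Theta$, so $\vartheta\sigma=0$ by minimality. With $r$ running through the bounded functions, the minimax theorem therefore gives
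$$0=\max_{0\le\vartheta\le1}\inf_r\int\vartheta\,(|\sigma|-\sigma\nabla r)\,d\tau=\inf_r\int(|\sigma|-\sigma\nabla r)^+d\tau .$$
The last integral dominates the $L^1$-distance from $\sigma$ to the ordered displacement $\sigma1_{\{\sigma\nabla r>0\}}$. ■

**Lemma 3** *If $\kappa<\infty$, there is a measure $\lambda$ with $\lambda(\Omega)=\kappa$ and $q(\varphi)\le\int\varphi\,d\lambda$ for all bounded $\varphi\ge0$. It satisfies $\bar\tau\le2\,\lambda\otimes\lambda$.*

**Proof:** On the cone of nonnegative simple functions, let $Q(\varphi)$ be the supremum of $\sum q(\varphi_i)$ over all finite decompositions $\varphi=\sum\varphi_i$ in the cone. Then $Q$ is superlinear and $q(\varphi)\le Q(\varphi)\le\kappa\sup\varphi$. The sandwich theorem gives a linear $\ell$ with $q(\varphi)\le\ell(\varphi)\le\kappa\sup\varphi$.

Let $\lambda$ be the countably additive part of $\ell$ [13]. Thus $\lambda(A)$ is the infimum of $\sum_n\ell(1_{A_n})$ over countable measurable partitions of $A$. Let $\varphi=\sum_ic_i1_{B_i}$ with disjoint $B_i$, and partition each $B_i$ into sets $B_{i,n}$. By monotone convergence,
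$$q(\varphi)=\lim_kq\Big(\sum_i\sum_{n\le k}c_i1_{B_{i,n}}\Big)\le\sum_ic_i\sum_n\ell(1_{B_{i,n}}).$$
So $q(\varphi)\le\int\varphi\,d\lambda$, and this extends to bounded $\varphi\ge0$ by uniform approximation. It follows that $\kappa\le\lambda(\Omega)\le\ell(1)\le\kappa$.

Finally, $\varphi=a1_A+b1_B$ gives $2ab\,\bar\tau(A\times B)\le(a\lambda(A)+b\lambda(B))^2$ for $a,b>0$. Optimizing yields $\bar\tau(A\times B)\le2\lambda(A)\lambda(B)$. The inequality passes from rectangles to the product $\sigma$-algebra by the monotone class theorem. ■

## 3 Determination of the error

**Proof of i):** Let $\nu'$ attain the minimum in Lemma 1, and take $\nu$ from Lemma 2. With $\sigma=\nu-\nu'$,
$$V-V_K\le\Gamma(\nu)-\Gamma(\nu')-K\operatorname{sh}(\nu')\le\int\gamma\sigma\,d\tau-Kv(\sigma).$$
The right side is $L^1(\tau)$-continuous on the set of displacements. This proves "$\le$" in (1.1).

Conversely, let $\sigma$ be ordered by $r$. Put $\nu=1_{\{\nabla r>0\}}$ and $\mu=\partial\nu$. Every admissible $\tilde\nu$ satisfies $\partial\tilde\nu=\mu$, since both measures have total mass zero. Hence $\int\tilde\nu\nabla r\,d\tau=\int(\nabla r)^+d\tau$, which forces $\tilde\nu\ge\nu$. Thus $V=\Gamma(\nu)$. Now $\nu-\sigma$ is a flow with shortage $v(\sigma)$, so Lemma 1 gives $V_K\le V-\int\gamma\sigma\,d\tau+Kv(\sigma)$. ■

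Taking the supremum over $0\le\gamma\le1$, we obtain
$$G_K(\tau)=\sup_{\sigma\ \mathrm{ordered}}\Big\{\int\sigma^+d\tau-Kv(\sigma)\Big\}.\tag{3.1}$$

**Proof of ii):** We may assume $\kappa>0$. Take $\lambda$ from Lemma 3, and let $\sigma$ be ordered by $r$. We cut the order into $K+1$ blocks of equal expected measure.

Let $\Phi$ be the distribution function of $r$ under $\lambda/\kappa$. For each of its countably many jump points $t$, choose an independent uniform variable $U_t\in[0,1]$ and put
$$u(t)=\Phi(t-)+U_t\big(\Phi(t)-\Phi(t-)\big).$$
At all other points put $u(t)=\Phi(t)$. Then $u$ is nondecreasing, and $u(r(x))$ is uniform on $[0,1]$ when $x$ is drawn independently from $\lambda/\kappa$. Define
$$g(x)=\min\{K,\lfloor(K+1)u(r(x))\rfloor\},\qquad p_j(x)=\Pr(g(x)=j).$$
Thus $\int p_j\,d\lambda=\kappa/(K+1)$ for $j=0,\dots,K$.

Since $g$ is an integer-valued nondecreasing function of $r$, we have $\sigma\nabla g\ge0$ almost everywhere, and $\sigma\nabla g\ge\sigma^+$ where $\nabla g\ne0$. Moreover $\int\sigma\nabla g\,d\tau=\int g\,d(\partial\sigma)\le Kv(\sigma)$. Therefore
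$$\int\sigma^+d\tau-Kv(\sigma)\le\tau\{\nabla r>0,\ \nabla g=0\}.$$
If $r(x)\ne r(y)$, then $g(x)$ and $g(y)$ are independent. By the symmetry of $\bar\tau$, the right side has expectation
$$\sum_j\int_{\{\nabla r>0\}}p_j(x)p_j(y)\,d\tau\le\frac12\sum_jq(p_j)^2\le\frac{\kappa^2}{2(K+1)}.$$
By (3.1) this proves (1.2).

For Lebesgue measure on $[0,1]^2$ we have $\kappa=1$. For $0<w\le1$, the *band* $\sigma_w=1_{\{0<y-x<w\}}$ is ordered by $r(x)=x$. Its net inflow has density $(w-1+x)^+-(w-x)^+$, so
$$\int\sigma_w\,d\tau=w-\frac{w^2}2,\qquad v(\sigma_w)\le\frac{w^2}2.\tag{3.2}$$
The choice $w=1/(K+1)$ gives equality in (1.2). ■

By the proof of i), the single instance $\gamma=1$, $d\mu=(2x-1)\,dx$ is extremal for all $K$.

**Proof of iii):** For the upper bound we may assume $\kappa>0$. If $N\le8$, the price $f=0$ suffices by (1.2) with $K=0$. Otherwise put $K=\lfloor N/2\rfloor-1$ and $n=\lceil N/2\rceil$. Let $f$ attain $V_K$, and take $\lambda$ from Lemma 3.

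For $1\le k\le K$ let $A_k=\{k-1\le f<k\}$, adding the set $\{f=K\}$ to $A_K$. Put
$$m_k=\lambda(A_k)/\kappa,\qquad n_k=\max\{1,\lceil nm_k\rceil\}.$$
With one uniform variable $U\in[0,1)$, round $f$ to
$$g=k-1+\frac{\lfloor n_k(f-k+1)+U\rfloor}{n_k}\qquad\text{on }A_k .$$
Then $g$ is a nondecreasing function of $f$ and takes at most $1+\sum n_k\le1+K+n=N$ values. Its mean is $\mathbb Eg=f$. On $A_k$ it lies in $[k-1,k]$, and $\mathbb E|g-f|\le1/(2n_k)$.

It follows that $D(f)-\mathbb ED(g)=\int e\,d\tau$, where $e=\mathbb E(\nabla g-\gamma)^+-(\nabla f-\gamma)^+$. Consider an arc from $A_k$ to $A_l$. If $\nabla f\le0$, then $\nabla g\le0$ and $e=0$. If $l\ge k+2$, then $\nabla f$ and $\nabla g$ are at least $1\ge\gamma$, and again $e=0$. In the remaining cases $\nabla f>0$, $|k-l|\le1$ and
$$e\le\mathbb E(\nabla g-\nabla f)^+=\tfrac12\mathbb E|\nabla g-\nabla f|\le\frac1{4n_k}+\frac1{4n_l}.$$
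We have $\tau\le2\lambda\otimes\lambda$, and at most one of two opposite arcs has $\nabla f>0$. Since $m_k/n_k\le1/n$,
$$\int e\,d\tau\le\kappa^2\sum_{|k-l|\le1}m_km_l\Big(\frac1{4n_k}+\frac1{4n_l}\Big)\le\frac{3\kappa^2}{2n}.$$
Together with (1.2), some realization of $g$ satisfies
$$V-D(g)\le\kappa^2\Big(\frac1{2\lfloor N/2\rfloor}+\frac3{2\lceil N/2\rceil}\Big)\le\frac{4\kappa^2}N .$$

For the lower bound, let $f$ take the values $a_0<\dots<a_k$ with $k<N$. Obtain $g$ by replacing $a_j$ with $\sum_{i=1}^j\min\{1,a_i-a_{i-1}\}$. Then $0\le g\le\min\{f,N-1\}$. For an admissible $\nu$,
$$D(f)=\int\big(\nu\nabla f-(\nabla f-\gamma)^+\big)\,d\tau-\int f\,d(\partial\nu-\mu).$$
The function $s\mapsto\nu s-(s-\gamma)^+$ is nondecreasing for $s\le0$ and nonincreasing for $s\ge1$. On each arc, either $\nabla g=\nabla f$, or $1\le\nabla g\le\nabla f$, or $\nabla f\le\nabla g\le0$. Hence $D(f)\le D(g)\le V_{N-1}$. ■

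## 4 Determination of the exact rate

In this section $\Omega$ is standard Borel and $\tau\ne0$ is diffuse. We work first in the symmetric network $\bar\tau=\pi P$, in which $\partial\sigma$ has the $\pi$-density
$$\beta_\sigma(x)=\int\big(\sigma(y,x)-\sigma(x,y)\big)P(x,dy).$$
Let $F_K(\bar\tau)\le G_K(\bar\tau)$ be the supremum in (3.1) for $\bar\tau$, restricted to $\sigma\ge0$. The next lemma allows each node to be spread over many positions of an order.

**Lemma 4** *Let $I$ be a bounded interval, and let $\varphi\ge0$ on $\Omega\times I$ satisfy $\int_I\varphi(x,t)\,dt=1$ for all $x$. Let $b$ satisfy $0\le b(x,s;y,t)\le\varphi(x,s)\varphi(y,t)$ and vanish unless $s<t$. Put*
$$\beta(x,s)=\iint\big(b(y,t;x,s)-b(x,s;y,t)\big)\,dt\,P(x,dy).$$
*Then*
$$F_K(\bar\tau)\ge\int b\,ds\,dt\,d\bar\tau-\frac K2\int|\beta|\,ds\,d\pi .$$

**Proof:** Take refining finite Borel partitions $\mathcal P_k$ of $\Omega$ which separate points, and put $\varepsilon_k(x)=\max_{T\in\mathcal P_k}P(x,T)$. Then $\varepsilon_k(x)\to0$ whenever $P(x,\cdot)$ is atomless. Otherwise König's lemma would give nested cells whose intersection is a single point of positive measure.

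Fix $k$, and give the cells $T\in\mathcal P_k$ independent uniform variables $U_T$. For $x\in T$ let $r(x)$ be the $U_T$-quantile of the density $\varphi(x,\cdot)$. If $x$ and $y$ lie in different cells, put
$$\sigma(x,y)=\frac{b(x,r(x);y,r(y))}{\varphi(x,r(x))\,\varphi(y,r(y))},$$
with $0/0=0$. Otherwise put $\sigma(x,y)=0$. Then $0\le\sigma\le1$, and $\sigma$ is ordered by $r$. By independence,
$$\mathbb E\int\sigma\,d\bar\tau\ge\int b\,ds\,dt\,d\bar\tau-\int\varepsilon_k\,d\pi .$$

Fix $x$ and condition on the variable of its cell, so that $s=r(x)$ is fixed. Then $\beta_\sigma(x)$ is a sum of independent terms, one of modulus at most $P(x,T)$ for each other cell $T$. Its variance is at most $\sum_TP(x,T)^2\le\varepsilon_k(x)$. Its mean differs from $\beta(x,s)/\varphi(x,s)$ by at most $\varepsilon_k(x)$. Hence
$$\mathbb E|\beta_\sigma(x)|\le\int|\beta(x,s)|\,ds+\varepsilon_k(x)+\sqrt{\varepsilon_k(x)}.$$
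Take expectations in $F_K(\bar\tau)\ge\int\sigma\,d\bar\tau-\frac K2\int|\beta_\sigma|\,d\pi$ and let $k\to\infty$. ■

**Lemma 5** *If $\tau$ is also connected, then $\liminf_{K\to\infty}KF_K(\bar\tau)\ge\kappa^2/2$.*

**Proof:** We place a band on each member of a partition of unity and join the bands in series.

Fix $0<\eta<1$ and simple functions $\psi_1,\dots,\psi_n\ge0$ with $\sum\psi_i\le1-\eta$ and $q_i:=q(\psi_i)>0$. Put $S=\sum q_i$. It suffices to prove that the lower limit is at least $S^2/(2+2\eta)$, because $S$ can approach $\kappa$ as $\eta\to0$.

The function $h_i=\psi_i\,P\psi_i/q_i^2$ is a probability density for $\pi$, and $h_i\le\psi_i/q_i^2$. The operator $P$ is a self-adjoint contraction on $L^2(\pi)$. If $Ph=h$, then $\int(\nabla h)^2d\bar\tau=0$, so $h$ is constant by connectedness. By the mean ergodic theorem, the averages $\bar h_i=\frac1L\sum_{k=1}^LP^kh_i$ tend to $1/\pi(\Omega)$ in $L^2(\pi)$. Fix $L$ so large that
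$$\sum_{i<n}\|\bar h_i-\bar h_{i+1}\|_{L^1(\pi)}\le2\eta .\tag{4.1}$$

Let $I$ consist of consecutive unit intervals. These are $B_1,\dots,B_n$ in this order, with $2L-1$ linking intervals between any two successive ones, and one spare interval at the end. Put $\varphi(x,t)=\psi_i(x)$ for $t\in B_i$, and $\varphi=c:=\eta/(2nL)$ on the linking intervals. The remaining mass goes on the spare interval. Let $\delta>0$ satisfy
$$\sqrt{2\delta}\le c\min_iq_i .\tag{4.2}$$

*The bands.* Put $w_i=\sqrt{2\delta}/q_i\le c$. For $s,t\in B_i$ define
$$b(x,s;y,t)=\psi_i(x)\psi_i(y)1_{\{0<t-s<w_i\}}.$$
As in (3.2), this part of $b$ has integral $q_i\sqrt{2\delta}-\delta$. It contributes
$$\delta\,h_i(x)\big(e_i^+(s)-e_i^-(s)\big)$$
to $\beta$. Here $e_i^-$ and $e_i^+$ are the triangular probability densities of width $w_i$ at the left and right ends of $B_i$. They are bounded by $2/w_i$.

*The links.* Call the intervals between $B_i$ and $B_{i+1}$, in order, $J_{1-L},\dots,J_{L-1}$. For $1\le k\le L$ put $e_0=e_i^+$ and $e_j=1_{J_{j-k}}$ for $1\le j\le k$. Add to $b$ the average over $k$ of
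$$\delta\sum_{j=0}^{k-1}(P^jh_i)(x)\,e_j(s)\,e_{j+1}(t).$$
By telescoping, this contributes $\delta\big(\bar h_i(x)1_{J_0}(s)-h_i(x)e_i^+(s)\big)$ to $\beta$.

Next put $e'_0=e^-_{i+1}$ and $e'_j=1_{J_{k-j}}$ for $1\le j\le k$. Add the average over $k$ of
$$\delta\sum_{j=0}^{k-1}(P^jh_{i+1})(y)\,e'_j(t)\,e'_{j+1}(s).$$
This contributes $\delta\big(h_{i+1}(x)e^-_{i+1}(s)-\bar h_{i+1}(x)1_{J_0}(s)\big)$.

All terms vanish unless $s<t$. For fixed $k$, they live on distinct pairs of intervals, none of which is used by a band. By (4.2), the two terms with $j=0$ are at most $c\psi_i(x)$ and $c\psi_{i+1}(y)$ respectively, and the others are at most $c^2$. Thus $b\le\varphi(x,s)\varphi(y,t)$, and Lemma 4 applies.

In $\beta$ only three kinds of terms remain: the source in $B_1$, the sink in $B_n$, and the terms $\delta(\bar h_i-\bar h_{i+1})1_{J_0}$. By (4.1), $\frac12\int|\beta|\le(1+\eta)\delta$. Hence
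$$F_K(\bar\tau)\ge S\sqrt{2\delta}-\big(n+(1+\eta)K\big)\delta .$$
For large $K$, the choice $\sqrt{2\delta}=S/(n+(1+\eta)K)$ satisfies (4.2). It gives $F_K(\bar\tau)\ge S^2/\big(2n+2(1+\eta)K\big)$. ■

**Proof of iv):** The upper bound in (1.3) is (1.2). For symmetric $\tau$, Lemma 5 gives the matching lower bound. For general $\tau$ we show that
$$G_K(\tau)\ge\tfrac12F_{2K}(\bar\tau),\tag{4.3}$$
which together with Lemma 5 completes (1.3).

Let $E=\{d\tau/d\bar\tau=1\}$. For $\bar\tau$-almost every arc, the arc or its opposite lies in $E$. Given $\sigma\ge0$ ordered by $r$ in $\bar\tau$, put
$$\sigma'(x,y)=(\sigma1_E)(x,y)-(\sigma1_{E^c})(y,x).$$
The two terms have disjoint supports contained in $E$, up to null sets. So $\sigma'$ is an ordered displacement in $\tau$ with the same net inflow as $\sigma$, and $\int|\sigma'|\,d\tau=\int\sigma\,d\bar\tau$. The displacement $-\sigma'$ is ordered by $-r$ and has the same value. One of $\pm\sigma'$ has a positive part of integral at least $\frac12\int\sigma\,d\bar\tau$. Now (3.1) gives (4.3).

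Finally, let $\tau$ be carried by $A\times A^c$, let $K\ge1$, and let $\sigma$ be ordered in $\tau$. Transferring $\sigma^-$ to the opposite arcs gives a nonnegative ordered displacement in $\bar\tau$ with the same net inflow and with integral $\int|\sigma|\,d\tau$. Apply (1.2) and (3.1) to $\bar\tau$, with $2K-1$ in place of $K$. Since $\int\sigma\,d\tau=\partial\sigma(A^c)\le v(\sigma)$, we get
$$2\int\sigma^+d\tau\le\int|\sigma|\,d\tau+v(\sigma)\le2Kv(\sigma)+\frac{\kappa^2}{4K}.$$
Thus $G_K(\tau)\le\kappa^2/(8K)$ for transport networks. ■

## 5 Consequences and examples

Connectedness can be removed from (1.3). The ergodic decomposition of $P$ [8, Appendix] provides a Borel map $z:\Omega\to[0,1]$ with two properties: $z(x)=z(y)$ on almost all arcs, and almost all conditional probabilities $\pi_t$ of $\pi$ given $z=t$ are invariant and ergodic. Let $\zeta$ be the image of $\pi$ under $z$. The *components* $\tau_t=\pi_tP$ are the conditional measures of $\bar\tau$. Almost all of them are symmetric and connected, and they are diffuse if $\tau$ is.

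**Corollary 1** *Let $\Omega$ be standard Borel and $\tau$ diffuse. Then (1.3) holds with $\kappa^2$ replaced by $\int\kappa(\tau_t)^2\,d\zeta(t)$. For symmetric $\tau$, the limit exists and is half this integral.*

**Proof:** For fixed $\sigma$, the expression in (3.1) for $\bar\tau$ is the $\pi$-integral of $\int\sigma^+(x,y)P(x,dy)-K\beta_\sigma(x)^+$. It is therefore the $\zeta$-integral of the same expression for $\tau_t$.

Fix increasing finite algebras which generate $\Sigma$. Consider the rational step functions $\sigma$ that are ordered on all arcs by a rational step function $0\le r\le1$, with steps taken from these algebras. They form a countable set, which is $L^1$-dense among the ordered displacements for every finite capacity. To see this, approximate $\sigma$ and $r$ in measure by $\sigma'$ and $r'$, and take $\sigma'1_{\{\sigma'\nabla r'>0\}}$.

Choosing on each fibre of $z$ the first nearly optimal member of this set, we obtain
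$$G_K(\bar\tau)=\int G_K(\tau_t)\,d\zeta,\qquad F_K(\bar\tau)=\int F_K(\tau_t)\,d\zeta,$$
with measurable integrands. By iv), $\kappa(\tau_t)^2=\lim2KG_K(\tau_t)$ is measurable too. The upper bound now follows from (1.2) and $G_K(\tau)\le G_K(\bar\tau)$, the latter being clear from (3.1). The lower bounds follow from Lemma 5, Fatou's lemma and (4.3). ■

**Corollary 2** *Let $\tau$ be dense, $\mu$ feasible, $K\ge1$, and $\gamma\in L^p(\tau)$ with $1<p<\infty$. Then*
$$V-V_K\le\|\gamma\|_p\Big(\frac{2\kappa^2\|\gamma\|_p}K\Big)^{(p-1)/(p+1)}.$$
*The exponent is best possible.*

**Proof:** Let $\sigma$ be ordered, and put $M=\int\sigma^+d\tau$ and $v=v(\sigma)$. By (1.2) and (3.1), $M\le kv+\kappa^2/(2k+2)$ for all integers $k\ge0$. Taking $k=\lfloor\kappa/\sqrt{2v}\rfloor$, or $k\to\infty$ if $v=0$, gives $M\le\kappa\sqrt{2v}$. By Hölder's inequality, the expression in (1.1) is at most
$$\|\gamma\|_pM^{1-1/p}-\frac{KM^2}{2\kappa^2}.$$
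This is positive only if $M^{1+1/p}<2\kappa^2\|\gamma\|_p/K$, and the bound follows.

On the unit square take $w=(2K)^{-p/(p+1)}$ and $\gamma=w^{-1/p}\sigma_w$. Then $\|\gamma\|_p\le1$, and by (3.2) the right side of (1.1) is at least $\frac14(2K)^{-(p-1)/(p+1)}$. ■

The behaviour of flow parameters under graph limits is left aside in [10]. For dense networks with bounded costs we obtain continuity on the whole feasible region, boundary included.

**Corollary 3** *Let $\lambda$ be a probability measure. Let $(\tau,\mu,\gamma)$ and $(\tau',\mu',\gamma')$ be feasible problems with $\tau,\tau'\le\lambda\otimes\lambda$ and with costs in $[0,1]$. Suppose that for all $A,B\in\Sigma$ and $c\in[0,1]$,*
$$|\mu(A)-\mu'(A)|\le\varepsilon,\qquad\big|\tau\big((A\times B)\cap\{\gamma\le c\}\big)-\tau'\big((A\times B)\cap\{\gamma'\le c\}\big)\big|\le\varepsilon .$$
*Then $|V-V'|\le5\sqrt\varepsilon$. The exponent is best possible.*

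**Proof:** We may assume $0<\varepsilon\le1$. Let $f$ attain $V_K$. Then
$$D(f)=\int_0^K\mu\{f>t\}\,dt-\int_0^K\tau\big(\{f\le t\}\times\{f>t+1\}\big)\,dt-\int_0^1\tau\{\gamma\le c<\nabla f\}\,dc .$$
On passing to the primed data, each of the first two terms changes by at most $K\varepsilon$.

For the third, note that the sections $S_x$ of $\{\nabla f>c\}$ are nested superlevel sets of $f$. Split $\Omega$ into $n$ sets $A_j$ on which $\lambda(S_x)\in[\frac{j-1}n,\frac jn]$, and let $B_j=\bigcap_{x\in A_j}S_x$. The rectangles $A_j\times B_j$ lie in $\{\nabla f>c\}$ and exhaust it up to $\lambda\otimes\lambda$-measure $1/n$. So the third term changes by at most $n\varepsilon+1/n$. By (1.2),
$$V-V'\le\frac1{2(K+1)}+2K\varepsilon+n\varepsilon+\frac1n .$$
Take $K=\lfloor1/(2\sqrt\varepsilon)\rfloor$ and $n=\lceil1/\sqrt\varepsilon\rceil$, and then exchange the two problems.

For sharpness, use the unit square with $\gamma=1$, $\mu=\partial1_{\{x<y\}}$ and $\mu'=\mu-\partial\sigma_w$. Then $\varepsilon=w^2/2$ is allowed, while $V-V'\ge w-w^2/2$. ■

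**Example 1** There is no uniform rate for general networks. Let $\tau$ be the image of Lebesgue measure on $\mathbb R/\mathbb Z$ under $x\mapsto(x,x+\omega)$, with $\omega$ irrational. For a short open interval $J$, put $\sigma(x,y)=1_{J^c}(x)$. The number of rotation steps from $x$ until $J$ is reached is bounded, and its negative orders $\sigma$. Since $\int\sigma\,d\tau=1-|J|$ and $v(\sigma)\le|J|$, formula (3.1) gives $G_K(\tau)=1$ for every $K$.

**Example 2** The formula $V=\sup D$ can fail for $\sigma$-finite capacities. We adapt a known duality gap from optimal transport [1]. Let $\Omega=[0,1]\times\{0,1\}$, and let $\mu$ be Lebesgue measure on the upper copy minus Lebesgue measure on the lower one. For $n=2,3,\dots,\infty$, with $1/\infty=0$, let $\tau_n$ be the image of Lebesgue measure on $[0,1-1/n]$ under
$$t\mapsto\big((t,0),(t+1/n,1)\big).$$
Put $\tau=\sum_n\tau_n$, including $n=\infty$. Let $\gamma=1$ on the arcs of $\tau_\infty$ and $\gamma=0$ elsewhere, so that $\gamma\in L^1(\tau)$.

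Both marginals of an admissible flow are Lebesgue measure, so its mean horizontal shift is zero. The only admissible flow is therefore $\tau_\infty$, and $V=1$. But every $f\ge0$ in $L^1(|\mu|)$ satisfies, for finite $n$,
$$D(f)\le\int f\,d\mu-\int\nabla f\,d\tau_n\le\int_0^{1/n}f(t,1)\,dt ,$$
and the right side tends to $0$. Hence $\sup D=0$.

## References

[1] M. Beiglböck and W. Schachermayer. Duality for Borel measurable cost functions. *Transactions of the American Mathematical Society*, 363:4203–4224, 2011.

[2] S. Even and R.E. Tarjan. Network flow and testing graph connectivity. *SIAM Journal on Computing*, 4:507–518, 1975.

[3] L.R. Ford Jr. and D.R. Fulkerson. *Flows in Networks.* Princeton University Press, 1962.

[4] B. Fuchssteiner and W. Lusky. *Convex Cones.* North-Holland Mathematics Studies 56, 1981.

[5] B. Fuchssteiner and K. Morisse. Infinite networks: Minimal cost flows. *Applied Mathematics Letters*, 9:89–93, 1996.

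[6] Z. Galil and X. Yu. Short length versions of Menger's theorem. In *Proceedings of the 27th ACM Symposium on Theory of Computing*, 1995.

[7] D.R. Karger and M.S. Levine. Finding maximum flows in undirected graphs seems easier than bipartite matching. In *Proceedings of the 30th ACM Symposium on Theory of Computing*, 1998.

[8] Y. Kifer. *Ergodic Theory of Random Transformations.* Birkhäuser, 1986.

[9] J. Korman, R.J. McCann, and C. Seis. Dual potentials for capacity constrained optimal transport. *Calculus of Variations and Partial Differential Equations*, 54:573–584, 2015.

[10] L. Lovász. Flows on measurable spaces. *Geometric and Functional Analysis*, 31:402–437, 2021.

[11] T. Pennanen and A.-P. Perkkiö. Convex duality in nonlinear optimal transport. arXiv:1710.10981.

[12] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

[13] K. Yosida and E. Hewitt. Finitely additive measures. *Transactions of the American Mathematical Society*, 72:46–66, 1952.

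[14] J. Yu, J. Zhang, and M. Zhou. Submodular flows and extreme flows on measurable spaces. arXiv:2606.01684, 2026.
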